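\documentclass[letterpaper, 10 pt, conference]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{rem}[thm]{Remark}

\newcommand{\real}{\mathbb{R}}
\newcommand{\ints}{\mathbb{Z}}
\newcommand{\nat}{\mathbb{N}}
\newcommand{\natz}{\mathbb{N}_0}
\newcommand{\norm}[1]{\lVert #1 \rVert}
\newcommand{\param}{\mathbf{a}}
\newcommand{\thmtitle}[1]{\mbox{}\textit{(#1).}}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{\LARGE \bf A Short Proof of Corrected Guarantees for Event-Triggered Parameterized Control of Discrete-Time Linear Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the main theorem of Rajan, Parmeshwar and Tallapragada on event-triggered parameterized control of discrete-time linear systems with bounded disturbances, with the corrections that its statement needs. As in their work, the control problem is assumed feasible at each event and a triggering parameter is assumed to lie below an explicit threshold. One elementary inequality, used twice, gives both the lower bound on the inter-event times and an exponential bound on the Lyapunov function. There is no case analysis. Global uniform ultimate boundedness follows under the original hypotheses whenever the disturbance bound is positive. The claimed minimum inter-event time $M$ follows under the original hypotheses for $M \le 2$. For every $M \ge 3$ we give a counterexample to that claim, and we prove it with a corrected threshold, which is exact for a scalar plant.
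\end{abstract}

\section{INTRODUCTION}

In event-triggered parameterized control (ETPC), the actuator applies a linear combination of fixed functions of time, and the controller sends new coefficients only when a triggering condition holds. Rajan, Parmeshwar and Tallapragada~\cite{RPT} design such a controller for discrete-time linear systems by requiring a control Lyapunov function to decay over the first $M$ steps of the nominal trajectory. Their main result~\cite[Theorem~8]{RPT} states that events are at least $M$ steps apart and that the state enters, and then stays in, a prescribed sublevel set. In this paper, we simplify the proof of this result by measuring every term against the triggering threshold itself. We also correct the statement, parts of which are false as printed.

\subsection{Literature Review}

For background on event-triggered control, see~\cite{Tabuada,HJT}. ETPC is introduced for linear systems in~\cite{RT23} and extended to nonlinear systems in~\cite{RT24}. The only earlier proof that we know of for the result considered here is the one in~\cite{RPT}. It first bounds the Lyapunov function by a predictor. It then expands the predictor term by term and treats separately the events inside and outside the target set. Finally, it proves invariance by contradiction and attractivity by a further argument along the event times.

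The ingredients of our proof have precedents. Splitting the state into a nominal part and a disturbance response is standard in robust model predictive control~\cite{MSR}. It is also used in~\cite{RPT}, as are the Cauchy--Schwarz estimates behind our Lemma~\ref{lem:shift}. Keeping a Lyapunov function below a decaying envelope is the principle of~\cite{WL,OC}, and~\cite{TC} studies the ratio of the function to its envelope. The step from an envelope that restarts at each event to a global one appears, in a stochastic setting, in~\cite{TFC,BT}. No result from any of these papers is used in our proofs.

\subsection{Contributions}

We work in the setting of~\cite{RPT}, with bounded disturbances and a control problem that is feasible at each event.

\begin{itemize}
\item We replace the two lemmas of~\cite{RPT} by one inequality, and its separate arguments for invariance and attractivity by one exponential bound (Theorem~\ref{thm:main}). This bound holds under the original hypotheses for every $M$. When the disturbance bound is positive, it also gives an explicit time of entry into the target set.

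\item We obtain the minimum inter-event time $M$ under the original hypotheses for $M \le 2$, and for all $M$ once a norm of a sum in those hypotheses is replaced by a sum of norms (Corollary~\ref{cor:source}). In both cases, our proof allows a strictly larger range of the triggering parameter. For a scalar plant and $M \ge 2$, this range cannot be enlarged.

\item We show by examples that the printed statement needs these changes. Its inter-event time bound can fail for each $M \ge 3$. Its claims of entry in finite time can fail if the disturbance bound is zero, and its claim of entry at an event time can fail if the events stop.
\end{itemize}

\subsection{Notation}

The symbols $\real$, $\ints$, $\nat$ and $\natz$ stand for the reals, the integers, the positive integers and the non-negative integers. A subscript $\ints$ on an interval restricts it to its integer points. We use $\norm{\cdot}$ for the Euclidean norm and the induced matrix norm, and $\succ 0$ ($\succeq 0$) for positive (semi)definiteness of a symmetric matrix. Empty sums are zero and $\min \emptyset = \infty$. All references to~\cite{RPT} are to its arXiv version.

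\section{PROBLEM SETUP}

This section recalls the plant and the class of inputs considered in~\cite{RPT}, and states our goal.

\subsection*{System Dynamics and Control Law}

The plant has state $x \in \real^n$, input $u \in \real^m$ and disturbance $d \in \real^n$, and evolves as
\begin{equation}\label{eq:sys}
x(t+1) = Ax(t) + Bu(t) + d(t), \quad t \in \natz .
\end{equation}

\noindent\textbf{(A1)} A known constant $D \ge 0$ bounds $\norm{d(t)}$ at all times.

\smallskip
Fix functions $\phi_0,\ldots,\phi_p : \natz \to \real$. Let $\mathbb{P}(\tau)$ be the block diagonal matrix with $m$ copies of the row $[\phi_0(\tau) \ \cdots \ \phi_p(\tau)]$. At the event time $t_k$, the controller selects $\param(k) \in \real^{m(p+1)}$, which defines the planned input $u(t|t_k) := \mathbb{P}(t-t_k)\param(k)$ for all $t \ge t_k$. The actuator applies
\begin{equation}\label{eq:input}
u(t) = u(t|t_k), \quad t \in [t_k,t_{k+1})_\ints .
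\end{equation}

\subsection*{Objective}

Our aim is to bound, by a single short argument, both the inter-event times and the state under the controller of~\cite{RPT}, for every initial state and every disturbance satisfying (A1).

\section{THE EVENT-TRIGGERED CONTROLLER}

We now describe the controller of~\cite{RPT}, which we leave unchanged, and the guarantees stated for it.

\subsection{Parameterized Control Law}

Let $V(x) := x^\top P x$ with $P \succ 0$, and let $\lambda$ and $\Lambda$ be the smallest and the largest eigenvalues of $P$. Fix $R \succeq 0$, integers $1 \le M \le N$, and rates $0 < \alpha < \beta < 1$. The coefficients are
\begin{equation}\label{eq:opt}
\begin{aligned}
\param(k) \in{} & \argmin_{a} \sum_{\tau=0}^{N} \big[ V(\hat{x}_\tau) + a^\top \mathbb{P}(\tau)^\top R\, \mathbb{P}(\tau) a \big] \\
\text{s.t. } & \hat{x}_{\tau+1} = A\hat{x}_\tau + B\mathbb{P}(\tau)a, \quad \hat{x}_0 = x(t_k), \\
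& V(\hat{x}_\tau) \le \alpha^\tau V(x(t_k)), \quad \tau \in [0,M]_\ints .
\end{aligned}
\end{equation}
Below, $\hat{x}_\tau$ denotes the nominal state generated by $\param(k)$. The closed loop is defined only under the following assumption, which is implicit in~\cite[Theorem~8]{RPT}.

\smallskip
\noindent\textbf{(A2)} Problem~\eqref{eq:opt} has a solution at each event time.

\begin{rem}
Our analysis uses only that $\param(k)$ satisfies the constraints of~\eqref{eq:opt}. It needs neither optimality nor the linear independence of the $\phi_j$ assumed in~\cite{RPT}. The constraints are those of~\cite[(3)]{RPT}. Their restatement in~\cite[(4)]{RPT} has strict inequalities, which we read as non-strict because equality always holds at $\tau = 0$.
\end{rem}

\subsection{Event-Triggering Rule}

For $z \in \real^n$ and $r \ge 0$, let
\begin{equation*}
W(z,r) := V(z) + \Lambda \big( r^2 + 2r\norm{z} \big).
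\end{equation*}
Fix the triggering parameter $\sigma > 0$ and put $\epsilon := D/\sigma$. In this notation, the predictor and the triggering threshold of~\cite{RPT} are
\begin{align*}
\bar{V}(t+1|t_k) &:= W\big( Ax(t) + Bu(t|t_k),\, D \big), \\
H(t,t_k) &:= \max\big\{ \epsilon^2,\ \beta^{t+1-t_k} V(x(t_k)) \big\}.
\end{align*}
The event times are $t_0 = 0$ and
\begin{equation}\label{eq:ETR}
t_{k+1} = \min\big\{ t > t_k : \bar{V}(t+1|t_k) > H(t,t_k) \big\}.
\end{equation}
If $t_{k+1} = \infty$, then $t_k$ is the last event. The index $k$ always refers to an event that occurs, so $t_k < \infty$. The intervals $[t_k,t_{k+1})_\ints$ then partition $\natz$.

\subsection{Guarantees Stated for the Controller}

Let $q := \alpha/\beta \in (0,1)$. For $\tau \in \nat$, define
\begin{equation*}
r_\tau := \sqrt{\frac{q^\tau}{\lambda} + \frac{1-q^\tau}{\Lambda}} - \sqrt{\frac{q^\tau}{\lambda}} ,
\end{equation*}
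which is the positive solution of
\begin{equation}\label{eq:root}
q^\tau + \Lambda \Big( r_\tau^2 + 2 r_\tau \sqrt{q^\tau/\lambda} \Big) = 1 .
\end{equation}
The hypothesis of~\cite[Theorem~8]{RPT} is $\sigma \le \bar{\sigma}$. After taking a factor $\beta^{\tau/2}$ out of its numerator, the constant defined there is
\begin{equation}\label{eq:sigmabar}
\bar{\sigma} = \min_{\tau \in [1,M]_\ints} \frac{\beta^{\tau/2}\, r_\tau}{\bar{c}_\tau}, \quad \bar{c}_\tau := 1 + \norm{A}\bar{A}(\tau-1),
\end{equation}
where $\bar{A}(\tau) := \norm{\sum_{j=0}^{\tau-1} A^j}$. The theorem makes four claims.

\smallskip
\noindent\textbf{(S1)} Every inter-event time is at least $M$, and so exceeds $1$ when $M \ge 2$.

\noindent\textbf{(S2)} $V(x(t_k)) \le \epsilon^2$ implies $V(x(t)) \le \epsilon^2$ for all $t \ge t_k$.

\noindent\textbf{(S3)} $V(x(0)) > \epsilon^2$ implies $V(x(t_k)) \le \epsilon^2$ for some $k$.

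\noindent\textbf{(S4)} $\epsilon^2$ is a global uniform ultimate bound on $V(x)$.

\smallskip
Claim (S4) means that for each $v \ge 0$ there is a time $T$, independent of the disturbance and of $x(0)$, such that $V(x(0)) \le v$ implies $V(x(t)) \le \epsilon^2$ for all $t \ge T$.

\section{ANALYSIS OF THE EVENT-TRIGGERED CONTROLLER}

The analysis rests on the fact that a perturbation of the first argument of $W$ can be moved into the second.

\begin{lem}\label{lem:shift}
Let $z, w \in \real^n$, $r \ge 0$ and $s \ge r + \norm{w}$. Then $W(z+w,r) \le W(z,s)$.
\end{lem}

\begin{proof}
We have $V(z+w) \le V(z) + \Lambda(\norm{w}^2 + 2\norm{w}\norm{z})$ and $\norm{z+w} \le \norm{z} + \norm{w}$. Hence
\begin{equation*}
W(z+w,r) \le V(z) + \Lambda\big( (r+\norm{w})^2 + 2(r+\norm{w})\norm{z} \big),
\end{equation*}
which is at most $W(z,s)$.
\end{proof}

To state the main result, let
\begin{equation*}
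c_\tau := \sum_{j=0}^{\tau-1} \norm{A^j}, \qquad \sigma_L := \min_{\tau \in [1,L]_\ints} \frac{r_\tau}{c_\tau} .
\end{equation*}
The case of main interest is $L = M$.

\begin{thm}\label{thm:main}\thmtitle{Inter-event times and ultimate boundedness}
Consider the closed loop \eqref{eq:sys}--\eqref{eq:ETR} under (A1) and (A2), with $0<\alpha<\beta<1$. Suppose that $\sigma \le \sigma_L$ for some $L \in [1,M]_\ints$. Then the following hold.
\begin{itemize}
\item For every $k$, $t_{k+1} - t_k \ge L$.
\item For every $k$ and all $t \ge t_k$,
\begin{equation}\label{eq:envelope}
V(x(t)) \le \max\big\{ \epsilon^2,\ \beta^{t-t_k} V(x(t_k)) \big\}.
\end{equation}
In particular, (S2) holds.
\item If $D > 0$, then (S4) holds with $T = \min\{ t \in \natz : \beta^t v \le \epsilon^2 \}$. If also there are infinitely many events, then (S3) holds.
\end{itemize}
\end{thm}

\begin{proof}
Take any $t \in [t_k,t_{k+1}]_\ints$ with $\tau := t+1-t_k \le L$, and put $h := \sqrt{H(t,t_k)}$. The plant and the nominal model receive the same inputs on $[t_k,t)_\ints$, so
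\begin{equation*}
Ax(t) + Bu(t|t_k) = \hat{x}_\tau + w, \quad w := \sum_{j=1}^{\tau-1} A^j d(t-j).
\end{equation*}
By the definition of $H$, both $\epsilon^2$ and $\beta^\tau V(x(t_k))$ are at most $h^2$. Therefore
\begin{gather}
D + \norm{w} \le c_\tau D = c_\tau \sigma \epsilon \le r_\tau h, \label{eq:w} \\
\lambda \norm{\hat{x}_\tau}^2 \le V(\hat{x}_\tau) \le \alpha^\tau V(x(t_k)) \le q^\tau h^2 . \notag
\end{gather}
Lemma~\ref{lem:shift} and~\eqref{eq:root} now give
\begin{equation}\label{eq:key}
\bar{V}(t+1|t_k) = W(\hat{x}_\tau + w, D) \le W(\hat{x}_\tau, r_\tau h) \le h^2 .
\end{equation}
By~\eqref{eq:ETR}, no such $t$ equals $t_{k+1}$. This is the first statement.

The inequality $\bar{V}(t+1|t_k) \le H(t,t_k)$ holds on all of $[t_k,t_{k+1})_\ints$, by~\eqref{eq:key} at $t = t_k$ and by~\eqref{eq:ETR} afterwards. On this interval $x(t+1) = Ax(t) + Bu(t|t_k) + d(t)$, so Lemma~\ref{lem:shift} gives
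\begin{equation*}
V(x(t+1)) = W(x(t+1),0) \le \bar{V}(t+1|t_k) \le H(t,t_k).
\end{equation*}
Thus~\eqref{eq:envelope} holds on $[t_k,t_{k+1}]_\ints$ for every $k$. It extends to all $t \ge t_k$ by induction over the events, because for $i,j \in \natz$,
\begin{equation*}
\max\big\{ \epsilon^2, \beta^{i} \max\{ \epsilon^2, \beta^{j} v \} \big\} = \max\{ \epsilon^2, \beta^{i+j} v \}.
\end{equation*}

If $D > 0$, then $T$ is finite and (S4) follows from~\eqref{eq:envelope} with $k = 0$. For (S3), take $v = V(x(0))$ and any event with $t_k \ge T$.
\end{proof}

It remains to compare our hypothesis with that of~\cite{RPT}.

\begin{cor}\label{cor:source}\thmtitle{Corrected form of~\cite[Theorem~8]{RPT}}
Assume (A1), (A2), $0<\alpha<\beta<1$ and $\sigma \le \bar{\sigma}$.
\begin{itemize}
\item With $\bar{A}$ as printed, every inter-event time is at least $\min\{M,2\}$. So (S1) holds for $M \le 2$, and the inter-event times exceed $1$ for every $M \ge 2$.
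\item With $\bar{A}(\tau)$ replaced by $\sum_{j=0}^{\tau-1}\norm{A^j}$ in~\eqref{eq:sigmabar}, (S1) holds for every $M$.
\item With either definition and for every $M$, (S2) holds, (S4) holds if $D > 0$, and (S3) holds if $D > 0$ and there are infinitely many events.
\end{itemize}
\end{cor}

\begin{proof}
If $c_\tau \le \bar{c}_\tau$ for all $\tau \le L$, then $\bar{\sigma} \le \sqrt{\beta}\,\sigma_L < \sigma_L$ and Theorem~\ref{thm:main} applies. With the printed $\bar{A}$, we have $\bar{c}_1 = c_1$ and $\bar{c}_2 = c_2$, so we may take $L = \min\{M,2\}$. With the modified $\bar{A}$, the bound $\norm{A^{j+1}} \le \norm{A}\norm{A^j}$ allows $L = M$.
\end{proof}

\begin{rem}\label{rem:gap}
The proof of~\cite[Lemma~7]{RPT} uses the estimate $\norm{x(t_k+\tau) - \hat{x}_\tau} \le \bar{A}(\tau) D$ between events. It is valid for constant disturbances, but does not follow from (A1). Along any trajectory on which it is valid, our proof gives (S1) with the printed $\bar{\sigma}$ as well. Indeed, $w = A(x(t) - \hat{x}_{\tau-1})$, so~\eqref{eq:w} then holds with $\bar{c}_\tau$ in place of $c_\tau$, and $c_\tau$ is used nowhere else.
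\end{rem}

\section{NUMERICAL EXAMPLES}

The following examples, which can be checked by hand, account for each restriction in Corollary~\ref{cor:source}. All of them use
\begin{equation*}
x(t+1) = -x(t) + u(t) + d(t), \quad V(x) = x^2,
\end{equation*}
with $N = M$ and one basis function, given by $\phi_0(0) = 1$ and $\phi_0(\tau) = 0$ for $\tau \ge 1$. Here $W(z,r) = (|z|+r)^2$, $r_\tau = 1 - q^{\tau/2}$, $c_\tau = \tau$ and $\bar{c}_\tau \in \{1,2\}$. For $\tau \ge 1$ we have $\hat{x}_\tau = (-1)^\tau (x(t_k) - a)$. Problem~\eqref{eq:opt} therefore minimizes $M(x(t_k)-a)^2 + Ra^2$ subject to $|x(t_k)-a| \le \alpha^{M/2}|x(t_k)|$. Its unique solution is
\begin{equation*}
\param(k) = (1-\mu)\,x(t_k), \quad \mu := \min\Big\{ \frac{R}{M+R},\ \alpha^{M/2} \Big\}.
\end{equation*}

\noindent\textbf{Example 1 (failure of (S1) for every $M \ge 3$):}
Let $R = 0$, $\alpha = 0.01$, $\beta = 0.81^{1/M}$, $D = 1$ and $\sigma = 0.4$, so that $\mu = 0$ and $\epsilon^2 = 6.25$. The printed hypothesis holds, since
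\begin{equation*}
\bar{\sigma} \ge \min_{\tau \in [1,M]_\ints} \frac{\beta^{\tau/2} - \alpha^{\tau/2}}{2} \ge \frac{0.9 - 0.1}{2} = \sigma .
\end{equation*}
Take $x(0) = 2$ and $d(t) = (-1)^{t+1}$. Then $H(t,0) = 6.25$ for all $t$. We find $x(1) = -1$ and $\bar{V}(2|0) = 4$, so there is no event at $t = 1$. Next, $x(2) = 2$ and $\bar{V}(3|0) = 9$, so $t_1 = 2$. The state and the disturbance now repeat, and every inter-event time equals $2 < M$. Thus the bound $\min\{M,2\}$ in Corollary~\ref{cor:source} is the best possible under the printed hypothesis. The estimate in Remark~\ref{rem:gap} fails here, as $x(2) - \hat{x}_2 = 2$ while $\bar{A}(2) = 0$.

\smallskip
\noindent\textbf{Example 2 (the conditions in (S3) and (S4)):}
Keep the parameters of Example~1, with any $M \ge 1$, but take $x(0) = 3$ and $d \equiv 0$. For all $t \ge 1$, we get $x(t) = 0$ and $\bar{V}(t+1|0) = 1$. So $t_0$ is the only event, and $V(x(t_0)) = 9 > \epsilon^2$. Hence (S3) can fail when the events stop, although the state does enter the target set.

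Now change to $D = 0$ and $R > 0$, so that $\epsilon = 0$ and $\mu > 0$. Then $|x(t)| = \mu |x(t_k)| \ne 0$ on $(t_k,t_{k+1}]_\ints$. After each event the predictor stays at $\mu^2 V(x(t_k))$ while the threshold tends to zero, so there are infinitely many events. Yet $V(x(t)) > \epsilon^2$ at all times, and both (S3) and (S4) fail. What remains true for $D = 0$ is the exponential decay $V(x(t)) \le \beta^t V(x(0))$ given by~\eqref{eq:envelope}.

\smallskip
\noindent\textbf{Example 3 (exactness of $\sigma_M$):}
Let $M \ge 2$, $D > 0$ and $0 < \alpha < \beta < 1$ be arbitrary, and take $R$ large enough that $\mu = \alpha^{M/2}$. The function $\tau \mapsto 1 - q^{\tau/2}$ is concave and vanishes at $0$, so $\sigma_M = (1 - q^{M/2})/M$. Suppose that $\sigma > \sigma_M$, and take $x(0) = \beta^{-M/2}\epsilon$ and $d(t) = (-1)^{t+1}D$. If $t_1 \ge M-1$, then $x(t) = (-1)^t(\mu x(0) + tD)$ on $[1,M-1]_\ints$, and
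\begin{equation*}
\bar{V}(M|0) = \big( q^{M/2} + M\sigma \big)^2 \epsilon^2 > \epsilon^2 = H(M-1,0).
\end{equation*}
Hence $t_1 \le M-1$. For this plant and cost, (S1) therefore holds for all initial states and admissible disturbances if and only if $\sigma \le \sigma_M$.

\section{CONCLUSION}

We gave a short proof of the guarantees for the controller of~\cite{RPT}, assuming bounded disturbances and feasibility at each event. Comparing both the nominal state and the disturbance response with the triggering threshold removes the case analysis, and one exponential bound then yields invariance and, for $D > 0$, uniform ultimate boundedness. The minimum inter-event time $M$ holds under the printed hypothesis for $M \le 2$ and can fail under it for every larger $M$. It holds for all $M$ when $\sigma \le \sigma_M$, a condition that is exact in a scalar example.

\end{document}
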